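# Minimax Limits of Adaptive Merging for Longitudinal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A longitudinal network is usually analyzed after its time-stamped edges have been merged into finitely many snapshots. We determine how accurate such an analysis can be in the Poisson tensor model of Zhang and Wang (2022), when $L$ snapshots are chosen in $R$ adaptive rounds. For $n$ nodes, time span $T$ and a fixed number of well separated regimes, the minimax integrated squared error is of order
$$
\frac1{nT}+(n^2TL)^{-(1-2^{-R})}.
$$
The lower bound covers every estimator and every merging rule, including rules that merge non-adjacent periods. Under a mild condition on $L$, it is attained with no logarithmic loss. We obtain the corresponding rate for the change points, and allow many regimes and small jumps. With unlimited rounds, the number of intervals needed per change point is determined up to an additive constant. The lower bounds rest on a new inequality that limits how fast the posterior of a change point can concentrate when the same edges are merged repeatedly.

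## 1 Introduction

A longitudinal network records each interaction between two nodes together with its time. Since almost nothing is observed at a single instant, it is customary to cut the time axis into intervals and count the edges in each. The counts can then be analyzed by histogram methods (Matias et al., 2018) or by low-rank tensor estimation (Han et al., 2022). The choice of intervals is known to affect the conclusions (Ribeiro et al., 2013).

Zhang and Wang (2022) quantified this effect for Poisson networks whose log-intensity has low rank and is piecewise constant in time. They fit a tensor on $L$ equally spaced intervals, merge similar neighbors, and fit again. For a fixed number of regimes, and up to logarithms, their initial error bound is $1/(nT)+L/(n^2T)+1/L$. This leads to the choice $L\asymp n\sqrt T$, an initial error of $1/(n\sqrt T)$, and a change point error of $\sqrt T/n$. These are upper bounds for one procedure. They leave open how much of the error is caused by merging itself, and how much could be removed by a more adaptive choice of intervals.

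Related questions have been studied for change points. With exact time stamps, the jump of a Poisson intensity can be located at rate $1/N$ from $N$ replications (Kutoyants, 1998). If the jump is smoothed over a known width $h\gg1/N$, the rate becomes $\sqrt{h/N}$ (Amiri and Dachian, 2020), which is the closest precedent for our one-round rate. Lan et al. (2009) and Lu et al. (2017) sample individual observations in stages, and the latter need about $N^{1/R}$ of $N$ observations in $R$ stages. Optimistic search (Kovács et al., 2020) uses $O(\log N)$ adaptive evaluations of a CUSUM statistic. We know of no result that gives the optimal accuracy as a function of the numbers of snapshots and rounds.

In this paper, we treat merging as a sequential design problem. In each round the statistician refines a partition of the time axis and observes the merged network on each cell. A coarse snapshot says more than whether it contains a change point, since its edge counts also indicate what fraction of it precedes the change. Each round can exploit this to take a square root of the current uncertainty. Our main task is to prove that no rule does better. This requires care because every round reuses the same edges, and a rule may create cells that are far too small for a Gaussian approximation.

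We make three contributions. First, we prove a minimax lower bound for every number of rounds and snapshots, and give a scheme that attains it. For one round, the bound shows that equal spacing is rate optimal, and that no estimator reaches the integrated error $1/(nT)$ in the strong intensity regime. Second, with unlimited rounds, we show that full accuracy takes $2\log_2\log m+O(1)$ intervals per change point, where $m$ is the signal-to-noise ratio of a regime. Third, we show that these gains depend on the spacing of the change points. Without a spacing condition, the merging bias in the bound of Zhang and Wang (2022) cannot be reduced by any number of rounds of interval merging.

Section 2 describes the model and the merging schemes. Section 3 gives two algorithms, and Section 4 states the lower and upper bounds. Section 5 is a short discussion. All proofs are in the Appendix.

**Notations.** Let $[p]=\{1,\dots,p\}$, and let $|I|$ be the total length of a set of times $I$. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{2\to\infty}$ for the largest row norm, $\|\cdot\|_\infty$ for the supremum norm, and $\times_s$ for the mode-$s$ product. Exponentials of arrays are entrywise. The positive constants $c,C$ may change from line to line and depend only on the constants $c_0,r_0$ below. In particular, they never depend on $R$. We write $x\preceq y$ if $x\le Cy$, and $x\asymp y$ if also $y\preceq x$.

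## 2 Proposed framework

### 2.1 Poisson tensor model

The edges from node $i$ to node $j$, for $i,j\in[n]$, form independent Poisson processes on $[0,T)$ with intensities $\lambda_0e^{\theta_{ij}(t)}$, where
$$
\Theta(t)=(\theta_{ij}(t))=\mathcal S\times_1\mathbf U\times_2\mathbf V\times_3\mathbf w(t)^\top .
$$
There are $K\ge2$ regimes with endpoints $0=\eta_0<\dots<\eta_K=T$. On $[\eta_{k-1},\eta_k)$ we have $\mathbf w(t)=\mathbf w_k$ and $\Theta(t)=\Theta_k$.

Fix $c_0\ge3$ and $r_0\ge1$, and let $\rho\in(0,1]$. The class $\mathcal F$ consists of the models with Tucker ranks at most $r_0$ such that $\mathbf U^\top\mathbf U=n\mathbf I$, $\mathbf V^\top\mathbf V=n\mathbf I$, the norms $\|\mathcal S\|_F,\|\mathbf U\|_{2\to\infty},\|\mathbf V\|_{2\to\infty},\|\mathbf w_k\|$ are at most $c_0$, and
$$
\frac{T}{c_0K}\le\eta_k-\eta_{k-1}\le\frac{c_0T}{K},\qquad \rho\le\frac1n\|\Theta_{k+1}-\Theta_k\|_F\le c_0\rho. \tag{1}
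$$
Note that $\Theta_{k+1}-\Theta_k=\mathbf U\mathbf H_k\mathbf V^\top$ for a matrix $\mathbf H_k$ with $\|\mathbf H_k\|_F=\|\Theta_{k+1}-\Theta_k\|_F/n$. Hence
$$
\|\Theta_k\|_\infty\le c_0^4,\qquad \|\Theta_{k+1}-\Theta_k\|_\infty\le c_0^3\rho. \tag{2}
$$

The natural time unit and the signal-to-noise ratio of a regime are
$$
\sigma=\frac1{\lambda_0n^2\rho^2},\qquad m=\frac{T}{K\sigma}.
$$
We regard $\lambda_0,K,\rho,c_0,r_0$ as known, and assume throughout that
$$
m\ge C_0\{n+\log(K/\rho)\} \tag{3}
$$
for a sufficiently large constant $C_0$. Theorem 4 of Zhang and Wang (2022) takes $\lambda_0\asymp\rho\asymp1$ and $T/K\succeq\log^{2+\epsilon}(nK)$, which is much stronger than (3).

### 2.2 Merging in rounds

For a set of times $I$, the merged network $\mathbf Y(I)$ is the $n\times n$ matrix of edge counts in $I$. An *$(R,L)$-scheme* chooses partitions $\mathcal P_1,\dots,\mathcal P_R$ of $[0,T)$, each refining the previous one, such that $\mathcal P_R$ has at most $L$ cells. Each cell is a finite union of intervals of positive length. In round $r$ the scheme observes $\mathbf Y(I)$ for all $I\in\mathcal P_r$. The choice of $\mathcal P_r$ may depend on the earlier rounds and on an independent random seed. The estimates may depend on everything observed and on the seed. A scheme is *contiguous* if all its cells are intervals.

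Thus the time stamps are used only through merging, and a round is one pass over the edge list or one request to a data holder. Combining cells that have already been observed costs nothing. In particular, the procedure of Zhang and Wang (2022) is a contiguous $(1,L)$-scheme, because its second partition is a coarsening of its first.

We consider the losses
$$
d_\eta=\frac1{K-1}\sum_{k=1}^{K-1}|\widehat\eta_k-\eta_k|,\qquad d_\Theta=\frac1{n^2T}\int_0^T\|\widehat\Theta(t)-\Theta(t)\|_F^2\,dt .
$$
Let $\mathcal R_\eta(R,L)$ and $\mathcal R_\Theta(R,L)$ be the infima of $\sup_{\mathcal F}\mathbb Ed_\eta$ and $\sup_{\mathcal F}\mathbb Ed_\Theta$ over all $(R,L)$-schemes. Both will be expressed through
$$
\ell=\frac LK,\qquad \psi_r=\max\Big\{1,\ \frac{(m\ell)^{2^{-r}}}{\ell}\Big\}.
$$

## 3 Computation

Our algorithms split the edges at random. If each edge receives an independent label, the edges with different labels form independent Poisson processes. A scheme can generate their merged networks from its seed. In the first round it splits each count multinomially. When a cell is refined, it assigns the labels already drawn for each node pair uniformly at random to that pair's edges in the subcells. We call the edges with a label of probability $1/s$ a *subsample of rate $1/s$*, and write $\mathbf Y'$ for its merged networks. Every step below uses a new subsample.

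**Pilot step.** Split $[0,T)$ into $L_0=\lceil5c_0K\rceil$ blocks $B_1,\dots,B_{L_0}$ of length $b=T/L_0$. Define
$$
\|\mathbf D\|_\diamond=\max\big\{\langle\mathbf A,\mathbf D\rangle:\ A_{ij}=\mathbf x_i^\top\mathbf x_j',\ \|\mathbf x_i\|\le1,\ \|\mathbf x'_j\|\le1\big\},
$$
where the vectors have arbitrary dimension. This is a semidefinite program. From a subsample of rate $1/4$, form $\mathbf G_l=4\mathbf Y'(B_l)/(\lambda_0b)$. Flag $l\in\{2,\dots,L_0-1\}$ if
$$
\|\mathbf G_{l+1}-\mathbf G_{l-1}\|_\diamond>\kappa n^2\rho/2,\qquad \kappa=c_0^{-2}e^{-c_0^4}.
$$
Let $f$ be the first index in the $k$-th maximal run of flagged indices. Set $W_k=B_f\cup B_{f+1}$, $B_k^-=B_{f-1}$ and $B_k^+=B_{f+2}$, and let $\mathbf A_k$ attain the maximum in $\|\mathbf G_{f+2}-\mathbf G_{f-1}\|_\diamond$. Unless this gives exactly $K-1$ disjoint intervals $B_k^-\cup W_k\cup B_k^+$ inside $[0,T)$, stop and return a fixed member of $\mathcal F$.

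**Interpolation step.** Given a subsample, put $X(I)=\langle\mathbf A_k,\mathbf Y'(I)\rangle$ and $\widehat\beta_\pm=X(B_k^\pm)/b$. For $I=[t,t+h)\subseteq W_k$, let $\mathrm{Int}(I)$ be the point of $[t,t+h]$ nearest to
$$
t+\frac{\widehat\beta_+h-X(I)}{\widehat\beta_+-\widehat\beta_-}, \tag{4}
$$
with $\mathrm{Int}(I)=t$ if the denominator is not positive.

Given cuts $\tau_1<\dots<\tau_p$ in the interior of $W_k=[\tau_0,\tau_{p+1})$, let $\hat\jmath\in[p]$ minimize
$$
X([\tau_0,\tau_j))-\tfrac12(\widehat\beta_-+\widehat\beta_+)(\tau_j-\tau_0).
$$
The *grid estimate* is $\mathrm{Int}([\tau_{\hat\jmath-1},\tau_{\hat\jmath+1}))$, or $\mathrm{Int}(W_k)$ if $p=0$.

After the first round we use grids that are fine near the current estimate and coarse away from it:
$$
\mathcal G(t,\delta,q)=\{t\pm\delta(z_i-1):i\ge0\},\qquad z_0=1,\quad z_{i+1}=z_i+z_i^{4/3}/q .
$$

**Algorithm 1 ($R$ rounds).** For a large constant $C_2$, set
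$$
s_r=2^{R-r+2},\qquad q_r=\max\{1,2^{r-R}\ell/128\},\qquad \delta_r=C_2\,4^{R-r}\sigma\psi_r .
$$

1. In round 1, use $L_0\lfloor L/(2L_0)\rfloor$ equally spaced intervals and run the pilot step. Let $\widehat\eta_k^{(1)}$ be the grid estimate for these cuts, from a subsample of rate $1/s_1$.
2. In round $r=2,\dots,R$, cut each $W_k$ at the points of $\mathcal G(\widehat\eta_k^{(r-1)},\delta_{r-1},q_r)$ in its interior. Let $\widehat\eta_k^{(r)}$ be the grid estimate for these cuts alone, from a subsample of rate $1/s_r$.
3. From a subsample of rate $1/4$, stack the networks on $B_1^-,\dots,B_{K-1}^-,B_{K-1}^+$ into a tensor $\mathcal Y$. Put $\iota=\lambda_0b/4$ and $\epsilon^2=(n+K)/\iota$. Let $\mathcal N$ be a maximal $\epsilon$-separated set, in Frobenius norm, of $n\times n\times K$ tensors with ranks at most $r_0$ and entries bounded by $c_0^4$. Let $\widehat{\mathcal M}$ minimize $\|\mathcal Y/\iota-e^{\mathcal M}\|_F$ over $\mathcal N$.
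4. Return $\widehat\eta_k=\widehat\eta_k^{(R)}$. On $[\widehat\eta_{k-1},\widehat\eta_k)$, with $\widehat\eta_0=0$ and $\widehat\eta_K=T$, let $\widehat\Theta(t)$ be the $k$-th frontal slice of $\widehat{\mathcal M}$.

**Algorithm 2 (two cuts per change point and round).** For a target error $a\sigma$, set
$$
g_j=8^j2^{2^j}\sigma,\qquad j_1=\lceil\log_2\log_2m\rceil,\qquad j_0=\lfloor\log_2\log_2a\rfloor-3 .
$$

1. Run the pilot step on the $L_0$ blocks, and put $W_k^{(j_1)}=W_k$.
2. For $j=j_1-1,\dots,j_0$, compute $t=\mathrm{Int}(W_k^{(j+1)})$ from a subsample of rate $2^{-j-2}$. Cut at the endpoints of $W_k^{(j)}=W_k^{(j+1)}\cap[t-g_j/2,t+g_j/2)$.
3. Return the midpoints of the intervals $W_k^{(j_0)}$.

**Remark 1.** Several ingredients are borrowed. Projecting networks on an estimated jump follows Wang et al. (2021), and controlling sparse noise through Grothendieck's inequality follows Guédon and Vershynin (2016). Repeated use of (4) is modeled on interpolation search (Yao and Yao, 1976). The fit over a net is in the tradition of Le Cam and Birgé; see Birgé (2006). That fit is an exhaustive search, but neither the partitions nor the change point estimates depend on it.

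## 4 Theory

### 4.1 A lower bound for all merging schemes

We first relate the posterior of a change point to the length of the cell that contains it.

**Proposition 1.** *Let $\eta_k$ be uniform on an interval $J$, with all other parameters fixed so that the model belongs to $\mathcal F$ for every $\eta_k\in J$. Run any merging scheme on $[0,T)$, or on $J$ alone. Let $\pi_r$ be the posterior density of $\eta_k$ given the seed and the first $r$ rounds, and let $h_r$ be the length of the cell of $\mathcal P_r$ containing $\eta_k$. Then, for every $r\ge1$,*
$$
\mathbb E\|\pi_r\|_\infty\le\frac1{|J|}+C\,\mathbb E\Big(\frac1{\sqrt{\sigma h_r}}+\frac1{h_r}\Big).
$$

Like the van Trees inequality (Gill and Levit, 1995), Proposition 1 is proved through the score. It bounds the height of the posterior, and this is what allows it to be iterated. A scheme can put the change point in a short cell only if the previous posterior is high. The posterior can in turn become high only if that cell is short.

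**Theorem 1 (Lower bound).** *For all $R\ge1$ and $L\ge K$,*
$$
\mathcal R_\eta(R,L)\succeq\sigma\psi_R,\qquad \mathcal R_\Theta(R,L)\succeq\frac{n+K\psi_R}{\lambda_0n^2T}.
$$
*The first bound remains true if $\Theta_1,\dots,\Theta_K$ are fixed at any values allowed in $\mathcal F$ and revealed to the scheme.*

The last statement shows that the cost of merging is present for every network in the class, whatever its ranks and embeddings.

### 4.2 Error analysis for a given number of rounds

**Theorem 2 (Minimax rates).** *There is a constant $C_1$ such that, if $L\ge C_1K\{1+(R-1)\log\log m\}$, Algorithm 1 is a contiguous $(R,L)$-scheme that attains both bounds of Theorem 1. Hence*
$$
\mathcal R_\eta(R,L)\asymp\sigma\psi_R,\qquad \mathcal R_\Theta(R,L)\asymp\frac{n+K\psi_R}{\lambda_0n^2T}.
$$

In this range, merging non-adjacent periods cannot improve the rates. The case $R=1$ contains the existing procedure.

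**Corollary 1.** *Suppose $\lambda_0\asymp\rho\asymp1$ and $L\ge C_1K$. Then*
$$
\mathcal R_\eta(1,L)\asymp\frac1{n^2}+\frac1n\sqrt{\frac TL},\qquad \mathcal R_\Theta(1,L)\asymp\frac1{nT}+\frac K{n^2T}+\frac K{n\sqrt{TL}},
$$
*and both rates are attained with equally spaced intervals.*

**Remark 2.** Let $K$ be fixed. Zhang and Wang (2022) use about $n\sqrt T$ intervals to obtain the change point error $\sqrt T/n$ and the initial error $1/(n\sqrt T)$. By Corollary 1, a bounded number of intervals gives both rates. With $L\asymp n\sqrt T$, the optimal change point error is $T^{1/4}n^{-3/2}$. In the other direction, intervals of width $\Delta=T/L$ force an integrated error of order at least $\sqrt\Delta/(nT)$. The rate $1/(nT)$ therefore requires $\Delta\preceq1$, and no estimator attains it in the strong intensity regime $\Delta\gg\log(nT)$.

**Remark 3.** For their refitted estimate, Zhang and Wang (2022) compare only the $K$ regime matrices, so a misplaced change point is not charged. Our lower bound concerns $d_\Theta$, which does charge it. For their loss, inequality (10) in the Appendix gives the rate $(n+K)/(\lambda_0n^2T)$ with $L\asymp K$.

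For fixed $K$ and $\lambda_0\asymp\rho\asymp1$, Theorem 2 reads
$$
\mathcal R_\Theta\asymp\frac1{nT}+\phi,\qquad \mathcal R_\eta\asymp\frac1{n^2}+T\phi,
$$
with $\phi$ given in Table 1. Exponents involving $2^{-R}$ are familiar from batched bandits (Perchet et al., 2016), where each round draws new observations.

| Rounds | Merging cost $\phi$ | $L$ needed for $\mathcal R_\Theta\asymp1/(nT)$ | $L$ needed for $\mathcal R_\eta\asymp n^{-2}$ |
|---|---|---|---|
| $1$ | $(n^2TL)^{-1/2}$ | $T$ | $n^2T$ |
| $2$ | $(n^2TL)^{-3/4}$ | $(T/n^2)^{1/3}$ | $(n^2T)^{1/3}$ |
| $3$ | $(n^2TL)^{-7/8}$ | $(T/n^6)^{1/7}$ | $(n^2T)^{1/7}$ |
| $R$ | $(n^2TL)^{-(1-2^{-R})}$ | $(T/n^{2^R-2})^{1/(2^R-1)}$ | $(n^2T)^{1/(2^R-1)}$ |

*Table 1. The listed orders of $L$ are necessary. They are sufficient when the condition of Theorem 2 also holds.*

### 4.3 Error analysis for unlimited rounds

Let $L^*(a)$ be the least $L$ for which some contiguous scheme, with any number of rounds, has $\sup_{\mathcal F}\mathbb Ed_\eta\le a\sigma$.

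**Theorem 3 (Number of intervals).** *There is a constant $a_0\ge256$ such that, for $a_0\le a\le m$,*
$$
\Big|\frac{L^*(a)}{K-1}-2\log_2\frac{\log m}{\log a}\Big|\le C .
$$

**Remark 4.** A doubly logarithmic order is what the analogy with interpolation search suggests. Theorem 3 identifies the leading constant, which is twice that of Yao and Yao (1976), and bounds the remainder uniformly in the target accuracy. The factor two arises because the noise in (4) comes from the whole cell, so both endpoints must move before the accuracy improves.

Finally, we examine the spacing condition. Let $\mathcal F'$ be defined as $\mathcal F$ with $\rho=2/5$, but with at most $K$ regimes of unrestricted lengths.

**Proposition 2.** *If $L\ge K\ge4$, every contiguous $(R,L)$-scheme satisfies $\sup_{\mathcal F'}\mathbb Ed_\Theta\succeq K/L$, for all $R,n,T$ and $\lambda_0$.*

The quantity $K/L$ is the merging bias in Theorem 2 of Zhang and Wang (2022). Under their spacing condition it can be replaced by the terms in our Theorem 2. Without a spacing condition it is unavoidable.

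## 5 Discussion

We have determined the accuracy that merged networks can deliver in terms of the numbers of snapshots and rounds. Some questions remain. For $R\ge2$, Theorem 2 does not cover budgets below $C_1K\{1+(R-1)\log\log m\}$, although Theorem 1 still applies. Our constants are not tuned for practice, and we have not studied an efficient replacement for the final tensor fit. It would also be of interest to allow a different partition for each node pair.

## Appendix A: Proofs of the lower bounds

In both appendices we rescale time so that $\sigma=1$. Then $\lambda_0n^2\rho^2=1$ and $T=Km$. The quantities $m$, $\lambda_0T$ and $d_\Theta$ are unchanged.

### Proof of Proposition 1

Write $\eta=\eta_k$. Let $\mu_{ij}(I)=\int_I\lambda_0e^{\theta_{ij}(t)}dt$, and let $d_{ij}$ be the entries of $\lambda_0(e^{\Theta_k}-e^{\Theta_{k+1}})$. By (2), $\mu_{ij}(I)\asymp\lambda_0|I|$ and $|d_{ij}|\le C\lambda_0\rho$. Let $I_r$ be the cell of $\mathcal P_r$ containing $\eta$, and put
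$$
Z_{ij,r}=Y_{ij}(I_r)/\mu_{ij}(I_r),\qquad Z_{ij,0}=1,\qquad h_0=\infty .
$$

*Step 1: the posterior.* Fix the seed. A possible history of $r$ rounds specifies a partition and the counts on its cells. Since the partitions are nested, these counts determine all earlier counts and hence all choices of the scheme. So the history occurs exactly when the counts on this fixed partition take the specified values. Its likelihood is therefore a product of Poisson probabilities.

Except at finitely many points, $\partial_\eta\mu_{ij}(I)=d_{ij}1\{\eta\in I\}$. Thus $\pi_r$ is positive, continuous and piecewise smooth on $J$, and
$$
\pi_r'(\eta)/\pi_r(\eta)=\sum_{i,j}d_{ij}(Z_{ij,r}-1).
$$
Since $\|\pi_r\|_\infty\le1/|J|+\int_J|\pi_r'|$, we obtain
$$
\mathbb E\|\pi_r\|_\infty\le\frac1{|J|}+\mathbb E\Big|\sum_{i,j}d_{ij}(Z_{ij,r}-1)\Big|. \tag{5}
$$

*Step 2: a martingale.* Let $\mathcal H_r$ be generated by $\eta$, the seed and the first $r$ rounds. The cell $I_r$ is $\mathcal H_{r-1}$-measurable. By the description of histories in Step 1, the counts $Y_{ij}(I_r)$ are independent given $\mathcal H_{r-1}$. They are Poisson if $r=1$. If $r\ge2$, they are binomial with parameters $Y_{ij}(I_{r-1})$ and $\mu_{ij}(I_r)/\mu_{ij}(I_{r-1})$. Hence each $Z_{ij,r}$ is a nonnegative martingale. With the convention $1/\mu_{ij}(I_0)=0$,
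$$
\mathrm{Var}(Z_{ij,r}\mid\mathcal H_{r-1})=Z_{ij,r-1}\Big(\frac1{\mu_{ij}(I_r)}-\frac1{\mu_{ij}(I_{r-1})}\Big)\le\frac{CZ_{ij,r-1}}{\lambda_0}\Big(\frac1{h_r}-\frac1{h_{r-1}}\Big).
$$
The inequality uses $\mu_{ij}(I_{r-1}\setminus I_r)\le C\lambda_0(h_{r-1}-h_r)$.

Let $V_r=\sum_{i,j}\max(d_{ij},0)Z_{ij,r}$. Then $V_0\le C\lambda_0n^2\rho=C/\rho$, and
$$
\mathrm{Var}(V_r\mid\mathcal H_{r-1})\le C\rho V_{r-1}(h_r^{-1}-h_{r-1}^{-1}).
$$
Put $V^*=\max_{u\le r}|V_u-V_0|$ and $Q^2=\sum_{u=1}^r\mathrm{Var}(V_u\mid\mathcal H_{u-1})$. Telescoping gives
$$
Q^2\le C\rho(V_0+V^*)/h_r\le C(1+V^*)/h_r. \tag{6}
$$

*Step 3: the first moment.* We use a standard stopping argument (Burkholder, 1973). Stop the martingale just before the sum of conditional variances exceeds $y^2$. Kolmogorov's inequality gives
$$
\Pr(V^*>y)\le\Pr(Q>y)+y^{-2}\,\mathbb E\min(Q^2,y^2).
$$
Integration over $y>0$ yields $\mathbb EV^*\le3\mathbb EQ$. By (6) and the inequality between arithmetic and geometric means,
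$$
\mathbb EV^*\le C\,\mathbb Eh_r^{-1/2}+\tfrac12\mathbb EV^*+C\,\mathbb Eh_r^{-1}.
$$
As $\mathbb EV^*\le2rV_0$ is finite, it follows that $\mathbb EV^*\le C\,\mathbb E(h_r^{-1/2}+h_r^{-1})$. The same bound holds with weights $\max(-d_{ij},0)$. Substitution in (5) completes the proof. ∎

### Proof of Theorem 1

Fix any admissible $\Theta_1,\dots,\Theta_K$. One example is $\Theta_k=w_k\mathbf 1\mathbf 1^\top$ with $w_k$ alternating between $1$ and $1+\rho$. Draw the change points independently, with $\eta_k$ uniform on
$$
J_k=[km-m/4,\ km+m/4),\qquad k\in[K-1].
$$
Every resulting model satisfies (1). We bound the risk under this prior.

*Step 1: the limit with exact time stamps.* By (2), moving $\eta_k$ from $t$ to $t+1$ within $J_k$ gives a Kullback–Leibler divergence of at most $C\lambda_0n^2\rho^2=C$ for the complete data. Two laws satisfy $\int\min(dP,dP')\ge e^{-\mathrm{KL}(P,P')}/2$ (Tsybakov, 2009, Lemma 2.6). Hence
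$$
\mathbb E_t|\widehat\eta_k-t|+\mathbb E_{t+1}|\widehat\eta_k-t-1|\ge c .
$$
Integrating over $t$ gives $\mathbb Ed_\eta\ge c$. For the first bound we may therefore assume that $\psi_R$ exceeds a large constant.

*Step 2: sharing the budget.* Define the load of a partition on $J_k$ by
$$
\nu_k(\mathcal P)=\sum_{I\in\mathcal P}|I\cap J_k|/|I| .
$$
It cannot decrease under refinement, and $\sum_k\nu_k(\mathcal P_R)\le L$. Thus at most $K/4\le(K-1)/2$ indices have $\nu_k(\mathcal P_R)>4\ell$.

Fix $k$ and condition on the other change points. Modify the scheme so that it stops refining when it would first choose a partition with load above $4\ell$. If this happens in round 1, it uses the trivial partition. The modified scheme always has load at most $4\ell$, and it agrees with the original on the event $\{\nu_k(\mathcal P_R)\le4\ell\}$.

*Step 3: the recursion.* For the modified scheme put $M_r=\mathbb E\|\pi_r\|_\infty$, so that $M_r\ge M_0=2/m$. Since $\mathcal P_r$ is determined before round $r$,
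$$
\mathbb Eh_r^{-1}=\mathbb E\sum_{I\in\mathcal P_r}\frac1{|I|}\int_{I\cap J_k}\pi_{r-1}\le4\ell M_{r-1}.
$$
Proposition 1 and Jensen's inequality give $M_r\le C(\sqrt{\ell M_{r-1}}+\ell M_{r-1})$. Put $\overline M_r=\min(M_r,1)$. Then, for a constant $C_3\ge1$,
$$
\overline M_r\le C_3\sqrt{\ell\,\overline M_{r-1}} .
$$
Indeed, this is trivial if $\ell\overline M_{r-1}\ge1$, and otherwise follows from the preceding bound. Dividing by $C_3^2\ell$ and iterating yields
$$
\overline M_R\le C_3^2\,\ell\,\{2/(m\ell)\}^{2^{-R}} .
$$
As $\psi_R$ is large, the right side is below one, and so $M_R\le C/\psi_R$.

For the original scheme and any $x>0$, it follows that
$$
\Pr(|\widehat\eta_k-\eta_k|\le x)\le\Pr\{\nu_k(\mathcal P_R)>4\ell\}+Cx/\psi_R .
$$
For $x=c\psi_R$, the average over $k$ is at most $3/4$. This proves $\mathbb Ed_\eta\succeq\psi_R$.

*Step 4: the integrated loss.* Given $\widehat\Theta$, choose $\widetilde\eta_k$ so that the step function from $\Theta_k$ to $\Theta_{k+1}$ at $\widetilde\eta_k$ is closest to $\widehat\Theta$ in $L^2(J_k)$. The triangle inequality gives
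$$
n^2\rho^2|\widetilde\eta_k-\eta_k|\le4\int_{J_k}\|\widehat\Theta(t)-\Theta(t)\|_F^2\,dt .
$$
Therefore $\mathbb Ed_\Theta\succeq\rho^2K\psi_R/T=K\psi_R/(\lambda_0n^2T)$. This finishes the proof if $n=1$.

For $n\ge2$, take equally spaced change points and $\Theta_k=w_k\mathbf u\mathbf 1^\top$, with $w_k$ as above. Let $\zeta^2=1/(\lambda_0nT)$, which is at most one by (3). For $\omega\in\{\pm1\}^{\lfloor n/2\rfloor}$ set
$$
u_{2i-1}=\sqrt{1-\zeta^2}+\omega_i\zeta,\qquad u_{2i}=\sqrt{1-\zeta^2}-\omega_i\zeta,
$$
and $u_n=1$ if $n$ is odd. These models lie in $\mathcal F$. Flipping one sign affects only the two corresponding rows. It gives a separation of at least $8\zeta^2/n$ in $d_\Theta$ and a divergence of at most $C\lambda_0nT\zeta^2=C$. Summing the two-point bounds over the signs, as in Assouad's lemma, gives $\mathcal R_\Theta\succeq\zeta^2=n/(\lambda_0n^2T)$. ∎

### Proof of the lower bound in Theorem 3

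Consider a contiguous scheme with $\sup_{\mathcal F}\mathbb Ed_\eta\le a$, under the prior on change points used above. Let $N_k$ be the number of cuts that it places in the interior of $J_k$.

Fix $k$, and define an auxiliary scheme on $J_k$. Its seed contains the original seed, the other change points and all edges outside $J_k$. These are independent of $\eta_k$ and of the edges in $J_k$. In round 1 it observes $\mathbf Y(J_k)$. In round $r\ge2$ it makes the $(r-1)$-th cut of the original scheme in $J_k$, if there is one; simultaneous cuts are taken from left to right. It can reconstruct every network that the original scheme needs to choose the next cut. On $\{N_k<r\}$ it can also reconstruct $\widehat\eta_k$ after round $r$.

For the auxiliary scheme let $M_r=\mathbb E\|\pi_r\|_\infty$ and $S_r=M_0+\dots+M_r$. We have $\mathbb Eh_1^{-1}=M_0$. A cut in round $r$ creates two cells, each of which contributes at most $M_{r-1}$ to $\mathbb Eh_r^{-1}$. Hence $\mathbb Eh_r^{-1}\le2S_{r-1}$, and Proposition 1 gives
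$$
S_r\le C(\sqrt{S_{r-1}}+S_{r-1}),\qquad r\ge1. \tag{7}
$$

For $r\ge2$, at least one endpoint of the cell containing $\eta_k$ is an endpoint of $J_k$ or a cut made in some round $u\le r-1$. The change point lies within $x$ of an endpoint of $J_k$ with probability at most $2xM_0$. It lies within $x$ of the cut of round $u$ with probability at most $2xM_{u-1}$. Thus $\Pr(h_r\le x)\le2xS_{r-2}$, and
$$
\mathbb Eh_r^{-1/2}\le\int_0^\infty\min(1,2S_{r-2}y^{-2})\,dy=2\sqrt{2S_{r-2}} .
$$
Proposition 1, followed by (7) for $S_{r-1}$, now gives
$$
S_r\le C(\sqrt{S_{r-2}}+S_{r-1})\le C(\sqrt{S_{r-2}}+S_{r-2}).
$$
Iterating as in the previous proof, $\min(S_{2i},1)\le Cm^{-2^{-i}}$ for all $i\ge1$.

For $x\ge1$, Markov's inequality yields
$$
\frac1{K-1}\sum_k\Pr(N_k<2i)\le\frac ax+Cx\,m^{-2^{-i}} .
$$
With $x=(am^{2^{-i}})^{1/2}$, the right side is at most $C(am^{-2^{-i}})^{1/2}$.

Let $i^*=\lfloor\log_2(\log m/\log a)\rfloor$. For $i\le i^*$ we have $am^{-2^{-i}}\le a^{1-2^{i^*-i}}$. Since $a\ge2$, the bounds for $i\le i^*$ sum to at most a constant. Therefore
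$$
\frac L{K-1}\ge\frac1{K-1}\sum_k\mathbb EN_k\ge\frac2{K-1}\sum_k\sum_{i=1}^{i^*}\Pr(N_k\ge2i)\ge2i^*-C. \qquad ∎
$$

### Proof of Proposition 2

Let $p=\lfloor(K-1)/3\rfloor$ and $G=4\lceil2L/p\rceil\ge8$. Divide $[0,T)$ into $p$ equal stretches, and each stretch into $G$ equal slots. Choose one slot in each stretch, uniformly and independently. Let $\Theta(t)=w(t)\mathbf 1\mathbf 1^\top$, where $e^{w(t)}$ is $3/2$ on the first half of a chosen slot, $1/2$ on its second half, and $1$ elsewhere. These models belong to $\mathcal F'$.

Fix a stretch with chosen slot $x$, and condition on the seed and the other chosen slots. Let $\widehat x$ be the slot whose model is closest to $\widehat\Theta$ on this stretch. If $\widehat x\ne x$, the stretch contributes at least $c/(pG)$ to $d_\Theta$.

Generate a null process, independent of $x$, with $w=0$ throughout this stretch. The true process can be obtained from it by an increasing time change within slot $x$. Run the scheme on both processes. Let $\mathcal X$ consist of the slots whose interiors contain one of the first $G/4$ cuts of the null run in this stretch, together with the null run's value of $\widehat x$. Then $\Pr(x\in\mathcal X)\le1/4+1/G\le3/8$.

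Suppose that $x\notin\mathcal X$ and that the true run places at most $G/4$ cuts in the stretch. By induction on the rounds, both runs see the same counts, so $\widehat x\ne x$. At most a fraction $4L/(pG)\le1/2$ of the stretches receive more than $G/4$ cuts. The average of $\Pr(\widehat x\ne x)$ over the stretches is thus at least $1/8$, and $\mathbb Ed_\Theta\succeq1/G\succeq K/L$. ∎

## Appendix B: Proofs of the upper bounds

For a fixed matrix with $\|\mathbf A\|_\infty\le1$ and a subsample of rate $1/s$, put $\xi(I)=s\rho\langle\mathbf A,\mathbf Y'(I)-\mathbb E\mathbf Y'(I)\rangle$. The Poisson moment generating function and the bound $e^x-1-x\le x^2$ for $|x|\le1$ give
$$
\log\mathbb Ee^{u\xi(I)}\le Csu^2|I|,\qquad |u|\le1/s. \tag{8}
$$
Consequently,
$$
\Pr(|\xi(I)|>y|I|)\le2\exp(-cy^2|I|/s),\qquad 0<y\le1. \tag{9}
$$

**Lemma 1.** *With probability at least $1-e^{-cm}$, the pilot step does not stop and the following hold for every $k$. The window $W_k$ contains $\eta_k$, the blocks $B_k^-$ and $B_k^+$ lie in regimes $k$ and $k+1$, and $\langle\mathbf A_k,e^{\Theta_{k+1}}-e^{\Theta_k}\rangle\ge\kappa n^2\rho/2$.*

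*Proof.* The matrix $\mathbf U\mathbf H_k\mathbf V^\top/(c_0^2\|\mathbf H_k\|_F)$ is feasible in the definition of $\|\cdot\|_\diamond$. Since $(x-y)(e^x-e^y)\ge e^{-c_0^4}(x-y)^2$ on $[-c_0^4,c_0^4]$, we obtain $\|e^{\Theta_{k+1}}-e^{\Theta_k}\|_\diamond\ge\kappa n^2\rho$.

Grothendieck's inequality states that $\|\mathbf D\|_\diamond\le2\max_{\mathbf x,\mathbf x'\in\{\pm1\}^n}\mathbf x^\top\mathbf D\mathbf x'$; see Guédon and Vershynin (2016). Apply (9) with $y=\kappa/16$ to each of these sign matrices and each block. Outside an event of probability $2L_04^ne^{-cb}$,
$$
\|\mathbf G_l-\mathbb E\mathbf G_l\|_\diamond\le\kappa n^2\rho/8\quad\text{for all }l .
$$
Since $b\asymp m$, condition (3) makes that probability at most $e^{-cm}$.

Suppose $\eta_k\in B_{l_k}$. On the above event, each $l_k$ is flagged, and no index at distance at least two from all the $l_k$ is flagged. By (1), the $l_k$ are at least five apart and satisfy $6\le l_k\le L_0-4$. The $k$-th run therefore starts at $l_k-1$ or $l_k$, which proves the claims about the blocks. Finally, $\langle\mathbf A_k,\mathbf G_{f+2}-\mathbf G_{f-1}\rangle\ge3\kappa n^2\rho/4$, and the noise contributes at most $\kappa n^2\rho/4$ to this inner product. ∎

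The failure event contributes at most $Kme^{-cm}\preceq1$ to $\mathbb Ed_\eta$. It contributes at most $Ce^{-cm}\preceq\rho^2/m=K/(\lambda_0n^2T)$ to $\mathbb Ed_\Theta$. Both bounds use (3). From now on we condition on a pilot subsample for which the conclusions of Lemma 1 hold, fix $k$, and write $\eta=\eta_k$.

**Lemma 2.** *Consider a new subsample of rate $1/s$.*

*(a) If a fixed interval $I\subseteq W_k$ has $\eta$ in its closure, then for all $x>0$,*
$$
\Pr(|\mathrm{Int}(I)-\eta|>x)\le6\exp\{-cx^2/(s|I|)\}.
$$

*(b) Fix cuts in $W_k$. Suppose that whenever a cell of length $w$ has both endpoints in the interior of $W_k$, its neighbors have length at most $3w(1+w/s)$. Let $\bar h$ be the total length of the cell containing $\eta$ and its neighbors. Then the grid estimate satisfies $\mathbb E|\widehat\eta-\eta|\le C(\sqrt{s\bar h}+s)$.*

*Proof.* Multiplying $X$ by $s\rho$ does not change the estimates. After this scaling, $X$ has noise $\xi$ and drifts $\beta_-$ and $\beta_+$ before and after $\eta$. By Lemma 1, $\beta_+-\beta_-\ge\gamma:=\kappa/2$. Put $\varepsilon_\pm=\widehat\beta_\pm-\beta_\pm=\xi(B_k^\pm)/b$.

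(a) For $I=[t,t+h)$, the difference between (4) and $\eta$ equals
$$
\frac{\varepsilon_+(t+h-\eta)+\varepsilon_-(\eta-t)-\xi(I)}{\widehat\beta_+-\widehat\beta_-}.
$$
Let $y=x/h\le1$. If $|\varepsilon_\pm|\le\gamma y/4$ and $|\xi(I)|\le\gamma yh/4$, the denominator is at least $\gamma/2$ and the error is at most $x$. The claim follows from (9) and $h\le2b$. For $x>h$ the probability is zero.

(b) If there are no cuts, apply (a). Otherwise let $\eta\in[\tau_{j-1},\tau_j)$. When $\hat\jmath\in\{j-1,j\}$, the estimate is $\mathrm{Int}(I)$ for one of at most two fixed intervals that contain $\eta$ and have length at most $\bar h$. By (a), this event contributes at most $C\sqrt{s\bar h}$ to the expected error.

Let $E=\{|\varepsilon_-|,|\varepsilon_+|\le\gamma/4\}$. Its complement contributes at most $8be^{-cb/s}\le Cs$. On $E\cap\{\hat\jmath>j\}$, put $D=\tau_{\hat\jmath}-\tau_j$. Minimality of $\hat\jmath$ implies $\xi([\tau_j,\tau_j+D))\le-\gamma D/4$. By (8) and independence of increments, the process
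$$
t\mapsto\exp\{-u\,\xi([\tau_j,\tau_j+t))-u\gamma t/8\}
$$
is a supermartingale for $u=c/s$ with $c$ small. Its maximal inequality gives $\Pr(E,\ \hat\jmath>j,\ D\ge x)\le e^{-cx/s}$.

The cells $[\tau_{j-1},\tau_j)$ and $[\tau_{\hat\jmath},\tau_{\hat\jmath+1})$ each adjoin an interior cell of length at most $D$. The error is therefore at most $D+6D(1+D/s)$, and this event contributes at most $Cs$. The event $E\cap\{\hat\jmath<j-1\}$ is handled by reversing time. ∎

**Lemma 3.** *Let $q\ge1$ and $\delta\ge s\ge1$, and let $t$ lie in the closure of $W_k$. Then $\mathcal G(t,\delta,q)$ has at most $16q+C\log\log m$ points in $W_k$. These cuts satisfy the condition of Lemma 2(b), with $\bar h\le8(\delta/q)(1+|t-\eta|/\delta)^2$.*

*Proof.* If $z_i\le q^3$, then $z_{i+1}\le2z_i$, and so $z_i^{-1/3}-z_{i+1}^{-1/3}\ge1/(8q)$. There are thus at most $8q$ such indices. Afterwards $v_i=z_i/q^3$ exceeds one and satisfies $v_{i+1}=v_i+v_i^{4/3}$, so it exceeds $m+1$ within $C\log\log m$ further steps. Since $|W_k|\le m$, the count follows.

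Before restriction to $W_k$, the cells on each side of $t$ have increasing lengths $w_i=\delta z_i^{4/3}/q$. Since $z_i^{1/3}/q\le(w_i/s)^{1/4}$,
$$
w_{i+1}/w_i=(1+z_i^{1/3}/q)^{4/3}\le3(1+w_i/s).
$$
Restriction only shortens the outermost cells, so the condition holds.

If $\eta$ lies in a cell of index $i$, then $z_i\le1+|t-\eta|/\delta$. Using $z_{i+1}\le2z_i^{4/3}$, we get $\bar h\le3w_{i+1}\le8(\delta/q)z_i^2$. ∎

### Proof of Theorem 2

*Budget.* The subsampling rates sum to less than one. Round 1 uses between $L/4$ and $L/2$ intervals. By Lemma 3, the later rounds add at most $K\{\ell/4+C(R-1)\log\log m\}$ cuts, which is at most $L/2$ when $C_1$ is large.

*Change points.* We show by induction that $\mathbb E|\widehat\eta_k^{(r)}-\eta|\le\delta_r$. In round 1, $\bar h\le12m/\ell\le12\psi_1^2$. Lemma 2 bounds the error by $C(\sqrt{s_1}\psi_1+s_1)$, which is at most $\delta_1$ if $C_2$ is large.

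For $r\ge2$, condition on the earlier subsamples. This fixes the grid and leaves the current subsample independent. Since $\delta_{r-1}\ge s_r$, Lemmas 2 and 3 give
$$
\mathbb E|\widehat\eta_k^{(r)}-\eta|\le C\sqrt{\frac{s_r\delta_{r-1}}{q_r}}\Big(1+\frac{\mathbb E|\widehat\eta_k^{(r-1)}-\eta|}{\delta_{r-1}}\Big)+Cs_r\le C\,4^{R-r}\Big(\sqrt{\frac{C_2\psi_{r-1}}{\ell}}+1\Big),
$$
where $C$ does not depend on $C_2$. As $\sqrt{\psi_{r-1}/\ell}\le\psi_r$, the right side is at most $\delta_r$ for large $C_2$. Taking $r=R$ proves $\mathbb Ed_\eta\preceq\psi_R$.

*Regime matrices.* Let $\mathcal M^*$ have frontal slices $\Theta_1,\dots,\Theta_K$. The entries of $\mathcal Y$ are independent Poisson variables with means $\iota e^{\mathcal M^*}$. Choose $\mathcal M_0\in\mathcal N$ within $\epsilon$ of $\mathcal M^*$.

A tensor with ranks at most $2r_0$ and Frobenius norm at most one is the product of a core of Frobenius norm at most one and three factors of spectral norm at most one. Covering these four balls separately covers all such tensors by $(12/x)^{C(n+K)}$ balls of radius $x\le1$. Applied to differences $\mathcal M-\mathcal M_0$, this shows that at most $(Cj)^{C(n+K)}$ points of $\mathcal N$ lie within $j\epsilon$ of $\mathcal M_0$, for $j\ge1$.

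Let $\mathcal M\in\mathcal N$ satisfy $\|\mathcal M-\mathcal M_0\|_F\ge C\epsilon$, and put $\mathcal D=e^{\mathcal M}-e^{\mathcal M_0}$. Then $\|\mathcal D\|_F\asymp\|\mathcal M-\mathcal M_0\|_F$ and $\|\mathcal D\|_\infty\le C$. If $\mathcal M$ fits at least as well as $\mathcal M_0$, then
$$
\langle\mathcal Y/\iota-e^{\mathcal M^*},\mathcal D\rangle\ge\tfrac12\|\mathcal D\|_F^2-\|\mathcal D\|_F\|e^{\mathcal M^*}-e^{\mathcal M_0}\|_F\ge\tfrac14\|\mathcal D\|_F^2 .
$$
By the Chernoff bound used for (9), this has probability at most $\exp(-c\iota\|\mathcal D\|_F^2)$. Summing over shells, for integers $j\ge C$,
$$
\Pr(\|\widehat{\mathcal M}-\mathcal M_0\|_F\ge j\epsilon)\le\sum_{i\ge j}(Ci)^{C(n+K)}e^{-ci^2(n+K)}\le e^{-cj^2}.
$$
Hence
$$
\frac1{n^2K}\,\mathbb E\|\widehat{\mathcal M}-\mathcal M^*\|_F^2\preceq\frac{\epsilon^2}{n^2K}\asymp\frac{n+K}{\lambda_0n^2T}. \tag{10}
$$

*Integrated loss.* Both $\widehat\eta_k$ and $\eta_k$ lie in the closure of $W_k$, and these windows are disjoint. The estimated regimes thus have length at most $CT/K$, and
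$$
d_\Theta\preceq\frac{\|\widehat{\mathcal M}-\mathcal M^*\|_F^2}{n^2K}+\frac{\rho^2}T\sum_k|\widehat\eta_k-\eta_k| .
$$
Taking expectations completes the proof. Corollary 1 is the case $R=1$. ∎

### Proof of the upper bound in Theorem 3

Algorithm 2 uses at most
$$
L_0+2(K-1)(j_1-j_0)\le(K-1)\{2\log_2(\log m/\log a)+C\}
$$
intervals. By construction $|W_k^{(j)}|\le g_j$, including for $j=j_1$.

If $\eta$ lies in the closure of $W_k^{(j_0)}$, the error is at most $g_{j_0}\le2^{2^{j_0+2}}\le\sqrt a$. Otherwise let $j$ be the largest index for which $\eta$ is outside the closure of $W_k^{(j)}$. The error is then at most $g_{j+1}$. By Lemma 2(a), applied conditionally on the earlier subsamples, this value of $j$ occurs with probability at most
$$
6\exp\{-cg_j^2/(2^jg_{j+1})\}=6\exp(-c\,4^j/8).
$$
The series $\sum_{j\ge0}g_{j+1}\exp(-c\,4^j/8)$ converges. Thus $\mathbb Ed_\eta\le\sqrt a+C\le a$ when $a_0$ is large. ∎

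## References

Amiri, A. and Dachian, S. (2020). On smooth change-point location estimation for Poisson processes. arXiv:2009.13968.

Birgé, L. (2006). Model selection for Poisson processes. arXiv:math/0609549.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165:1025–1049.

Han, R., Willett, R., and Zhang, A. R. (2022). An optimal statistical and computational framework for generalized tensor estimation. *Annals of Statistics*, 50:1–29.

Kovács, S., Li, H., Haubner, L., Munk, A., and Bühlmann, P. (2020). Optimistic search: change point estimation for large-scale data via adaptive logarithmic queries. arXiv:2010.10194.

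Kutoyants, Y. A. (1998). *Statistical Inference for Spatial Poisson Processes*. Springer.

Lan, Y., Banerjee, M., and Michailidis, G. (2009). Change-point estimation under adaptive sampling. arXiv:0908.1838.

Lu, Z., Banerjee, M., and Michailidis, G. (2017). Intelligent sampling and inference for multiple change points in extremely long data sequences. arXiv:1710.07420.

Matias, C., Rebafka, T., and Villers, F. (2018). A semiparametric extension of the stochastic block model for longitudinal networks. *Biometrika*, 105:665–680.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*, 44:660–681.

Ribeiro, B., Perra, N., and Baronchelli, A. (2013). Quantifying the effect of temporal resolution on time-varying networks. *Scientific Reports*, 3:3006.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, D., Yu, Y., and Rinaldo, A. (2021). Optimal change point detection and localization in sparse dynamic networks. *Annals of Statistics*, 49:203–232.

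Yao, A. C. and Yao, F. F. (1976). The complexity of searching an ordered random table. In *17th Annual Symposium on Foundations of Computer Science*, 173–177.

Zhang, H. and Wang, J. (2022). Efficient estimation for longitudinal networks via adaptive merging. arXiv:2211.07866.
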